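\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global Prescribed-Time Deadbeat Parking for the Dubins Vehicle with Order-Optimal Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct steering laws that park a constant-speed Dubins vehicle, with no a priori limit on its turn rate, from every initial position and heading at exactly a prescribed time $T$. The only condition is that $T$ exceed the straight-line travel time. The laws are explicit smooth functions of the position, the unwrapped heading, and the time to go, and they drive the angles and the turn rate to zero at a selectable polynomial rate. For one of them, with the initial heading taken in $[-\pi,\pi]$, every $L^p$ norm of the turn rate is within a constant factor of the least value attainable by any open-loop input that parks at time $T$. The factor is large, but it does not depend on the initial pose, the speed, $T$, or $p$. From a set of initial poses of measure zero the vehicle passes over the target before $T$, and we show that no smooth feedback with the same steering guarantee can exclude this.
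\end{abstract}

\section{Introduction}

The Dubins vehicle \cite{dubins} moves forward at a fixed speed $v$ and is controlled only through its turn rate $\omega$. Since it cannot stop, bringing it to a given position and heading is a finite-time task, known as deadbeat parking. Even with an adjustable speed, smooth time-invariant stabilization in Cartesian coordinates is impossible \cite{brockett}. Many designs therefore work with the range $\rho$, the polar angle $\delta$, and the line-of-sight angle $\gamma$ \cite{aicardi}.

Krsti\'c, Kim, and Todorovski \cite[Theorem~1]{kkt} obtained deadbeat parking by using the range as the independent variable. For $|\gamma_0|<\pi/2$ and any exponent $c>1$, their feedback reaches the target no later than an explicit time $t_1$. The angles are bounded by a multiple of $(1-t/t_1)^c$, and the turn rate by a multiple of $(1-t/t_1)^{c-1}$. The theorem has three limitations. It covers half of the initial headings, with bounds that diverge as $|\gamma_0|\to\pi/2$. It estimates the arrival time but does not assign it. Finally, it meets a turn-rate limit by reducing the speed. The forwarding design in \cite{forwarding} has the same restriction on $\gamma_0$.

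Later work enlarged the set of initial conditions. Wang and Krsti\'c \cite{wangkrstic} achieve global finite-time directional capture of a moving evader, with a pursuer whose speed varies with the polar angle. Xiao et al.\ \cite{xiao} reach a target pose in finite time from almost all initial poses under a curvature bound. Neither result assigns the arrival time or compares the steering with the least that the task requires.

In guidance, assigning both the arrival time and the final heading is called impact time and angle control. Existing approaches include designs near a nominal collision course \cite{lee}, sliding modes \cite{harl,chenwang}, and trajectory shaping \cite{shaping}. Wu et al.\ \cite{wu} approximate the minimum-energy feedback by a neural network, and they report engagements in which earlier laws fail. On the open-loop side, the possible lengths of curvature-bounded paths between two poses are determined in \cite{elongation}. We know of no earlier smooth feedback that is proved to succeed for every pose and every $T>\rho_0/v$, or to stay within a uniform factor of the optimal steering.

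This paper addresses all three limitations of \cite[Theorem~1]{kkt}. Theorem~\ref{thm1} gives a short real-analytic law that parks from every pose at any prescribed $T>\rho_0/v$. Theorem~\ref{thm2}, the main result, gives a smooth law that does the same with peak turn rate, steering energy, and total turning all within constant factors of their open-loop infima, when the initial heading is taken in $[-\pi,\pi]$. As consequences, the angle and steering estimates of \cite{kkt} hold globally, with $\gamma_0$ in place of $\tan\gamma_0$ and different constants, and any turn-rate limit is met at the given speed once $T$ is large enough. In exchange, our laws need the time to go, and they allow an early pass over the target from a null set of initial poses.

\section{Exploiting Slack as Time}

We place the target pose at the origin and consider
\begin{equation}\label{model}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,
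\end{equation}
where $v>0$ is constant and the heading $\theta\in\mathbb R$ is unwrapped. The polar variables are given by $(x,y)=-\rho(\cos\delta,\sin\delta)$ and $\gamma\equiv\delta-\theta \pmod{2\pi}$, with $\delta,\gamma\in[-\pi,\pi]$. A subscript $0$ denotes an initial value, and $\Arg$ is the principal argument.

An input $\omega\in L^1(0,T)$ \emph{parks at time $T$} if $x(T)=y(T)=0$ and $\theta(T)\in2\pi\mathbb Z$. This is impossible for $T<\rho_0/v$, and for $T=\rho_0/v$ it forces a straight run with $\delta_0=\gamma_0=0$. We therefore take $T>\rho_0/v$, let $s=v(T-t)$ be the length still to be traveled, and work on
\[
\mathcal D=\{(x,y,\theta,s)\in\mathbb R^4:\ s>\rho\}.
\]
A prime denotes $v^{-1}d/dt$. On $\mathcal D$ the quantities
\begin{equation}\label{abl}
a=s+x,\qquad b=s-x,\qquad \ell=\sqrt{s^2-\rho^2},\qquad n=s+x\cos\theta+y\sin\theta
\end{equation}
are positive and satisfy
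\begin{equation}\label{basic}
\ell^2=ab-y^2,\qquad a'=-2\sin^2\tfrac\theta2,\qquad b'=-2\cos^2\tfrac\theta2,\qquad (\ln\ell)'=-n/\ell^2 .
\end{equation}

We borrow from \cite{kkt} the idea of letting a decreasing state replace time. The range decreases only while $|\gamma|<\pi/2$, but the \emph{slack} $\ell$ decreases for every heading. The first lemma uses it as the clock.

\begin{lemma}\label{lem1}
Let $X=y/a$, $Y=\ell/a$, and
\begin{equation}\label{psi}
\psi=\theta-\pi+2\Arg\bigl(e^{-i\theta/2}z\bigr),\qquad z=\cos\tfrac\theta2+(X+iY)\sin\tfrac\theta2 .
\end{equation}
Then $(X,Y,\psi,\ell)$ is a real-analytic diffeomorphism of $\mathcal D$ onto $\mathbb R\times\mathbb R_{>0}\times\mathbb R\times\mathbb R_{>0}$, and $s=\ell(1+X^2+Y^2)/(2Y)$. If $|\psi|<\pi$, then $0<\theta<2\pi$ and $\cot\frac\theta2=-X-Y\tan\frac\psi2$. In the variable $\sigma=\ln(\ell_0/\ell)$, system \eqref{model} becomes
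\begin{equation}\label{hyp}
\frac{dX}{d\sigma}=-Y\sin\psi,\qquad
\frac{dY}{d\sigma}=Y\cos\psi,\qquad
\frac{d\psi}{d\sigma}=\sin\psi+\frac{\ell^3}{n^2}\frac{\omega}{v}.
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

For estimates that remain sharp when the slack is small, we use a second clock $\tau$ and the variables
\begin{equation}\label{vars}
\tau=\ln\frac{a}{\ell^2},\qquad
\alpha=\arctan\sqrt{\frac ab}\in\Bigl(0,\frac\pi2\Bigr),\qquad
\zeta=-\frac{y}{\sqrt{ab}}\in(-1,1),
\end{equation}
with any fixed unit of length. The size of the parking error and its natural rate of change are measured by
\begin{equation}\label{EBL}
E=2\sin\alpha=\sqrt{2a/s},\qquad B=\sqrt{\theta^2+E^2},\qquad \Lambda=\frac{sB^2}{\ell^2}.
\end{equation}
The definitions give
\begin{equation}\label{ident}
e^{-\tau}=b(1-\zeta^2)\le2s,\qquad \Lambda=2e^{\tau}B^2/E^2\ge1/s .
\end{equation}
For $\rho>0$ we have $E^2=2-2(\rho/s)\cos\delta\ge1-\cos\delta\ge2\delta^2/\pi^2$ and $|\gamma|\le|\delta|+|\theta|$, so that
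\begin{equation}\label{angles}
\sqrt{\delta^2+\gamma^2}\le4B .
\end{equation}

\begin{lemma}\label{lem2}
Everywhere on $\mathcal D$,
\begin{equation}\label{rates}
|(\ln\ell)'|\le\Lambda,\quad |(\ln E)'|\le\Lambda,\quad |\alpha'|\le\tfrac12\Lambda E,\quad |\zeta'|\le4\Lambda,\quad 0\le\tau'\le2\Lambda .
\end{equation}
The function
\begin{equation}\label{Theta}
\Theta(w)=2\Arg\bigl[(1+\zeta w)\cos\alpha+i(w+\zeta)\sin\alpha\bigr]
\end{equation}
is smooth and strictly increasing in $w\in\mathbb R$. Whenever $\theta=\Theta(w)$, we have $\tau'>0$ and
\begin{subequations}
\begin{align}
\frac{d\ln E^2}{d\tau}&=(1-w^2)\cos^2\alpha, &
\frac{d\alpha}{d\tau}&=\tfrac14(1-w^2)E\cos\alpha,\label{Etau}\\
\frac{d\zeta}{d\tau}&=-w-\tfrac12\zeta(1+w^2), &
\frac{d\zeta^2}{d\tau}&=1-\zeta^2-(1+\zeta w)^2\le1 .\label{ztau}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

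The last lemma bounds from below the steering that any input must spend. We write $\|\cdot\|_p$ for the norm of $L^p(0,T)$.

\begin{lemma}\label{lem3}
Let $|\theta_0|\le\pi$ and $T>\rho_0/v$. Every input $\tilde\omega$ that parks at time $T$ satisfies
\begin{equation}\label{lower}
\|\tilde\omega\|_p\ge\tfrac1{336}\,B_0\,(v\Lambda_0)^{1-1/p},\qquad 1\le p\le\infty .
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Global Deadbeat Parking Designs}

The first design regulates $\psi$ in \eqref{hyp} to a nonzero constant.

\begin{theorem}\label{thm1}
Let $c>1$ and $k>0$, and apply to \eqref{model} the feedback
\begin{equation}\label{law1}
\omega=-\frac{vn^2}{\ell^3}\bigl[\sin\psi+k(\psi-\psi_*)\bigr],\qquad \psi_*=\arccos\frac{c}{c+1}.
\end{equation}
For every $(x_0,y_0,\theta_0)\in\mathbb R^3$ and every $T>\rho_0/v$, the solution exists in $\mathcal D$ on $[0,T)$ and satisfies
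\begin{equation}\label{est1}
\rho(t)<v(T-t),\qquad B(t)\le M_1(1-t/T)^c,\qquad |\omega(t)|\le\frac{M_1}{T}(1-t/T)^{c-1}.
\end{equation}
In particular, the vehicle parks at time $T$. The constant $M_1$ depends only on $c$, $k$, an upper bound on $|\theta_0|$, and an upper bound less than $1$ on $\rho_0/(vT)$.
\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants with the dependence allowed for $M_1$, and $f\asymp g$ means $g/C\le f\le Cg$. The two bounds confine $(X_0,Y_0,\psi_0)$ to a compact subset of $\mathbb R\times\mathbb R_{>0}\times\mathbb R$ and give $\ell_0\asymp s_0$.

Substituting \eqref{law1} into \eqref{hyp} yields $\psi-\psi_*=(\psi_0-\psi_*)e^{-k\sigma}$. The solution of \eqref{hyp} thus exists for all $\sigma\ge0$, and $Y\asymp e^{\mu\sigma}$ with $\mu=\cos\psi_*$. Moreover,
\[
\frac{d}{d\sigma}(X+Y\tan\psi_*)=-\frac Y\mu\sin(\psi-\psi_*),
\]
and therefore
\begin{equation}\label{slope}
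\Bigl|\frac XY+\tan\psi_*\Bigr|\le Ce^{-\mu\sigma}\Bigl(1+\int_0^\sigma e^{(\mu-k)u}\,du\Bigr)\to0\quad\text{as }\sigma\to\infty .
\end{equation}
By Lemma~\ref{lem1}, $s\asymp\ell Y\asymp s_0e^{-\sigma/(c+1)}$. Hence $\sigma\in[0,\infty)$ corresponds exactly to $t\in[0,T)$, and $1/Y\asymp(s/s_0)^c=(1-t/T)^c$.

Since $\tan\psi_*>\tan(\psi_*/2)$, Lemma~\ref{lem1} and \eqref{slope} provide $\sigma_1\le C$ such that $0<\theta<2\pi$ and $\cot\frac\theta2\ge Y/C$ for $\sigma\ge\sigma_1$. For $\sigma\le\sigma_1$, both $Y$ and $|\theta|\le|\psi|+3\pi$ are at most $C$. Thus $|\theta|\le C/Y$ throughout. Because $E^2=4/(1+X^2+Y^2)$, we get $B\le C/Y$. Finally, \eqref{basic} and \eqref{rates} give $n\le sB^2$, so $|\omega|\le Cvs^2B^4/\ell^3\le Cv/(sY)$. This proves \eqref{est1}.
\end{proof}

Theorem~\ref{thm1} gives no control of $M_1$ as $T$ approaches $\rho_0/v$, which is when wasted slack is most expensive. The next design is uniform. By \eqref{Etau}, the error $E$ decays quickly when $|w|$ is large, whatever the sign of $w$. We keep the heading in a corridor, in the manner of funnel control \cite{funnel}, and move the corridor between large positive and large negative $w$ according to $\zeta$. A smooth transition has to pass through $w=0$, where $E$ grows. To keep the state from lingering there, we make the location of the transition oscillate. Periodic excitation is a classical remedy in nonholonomic stabilization \cite{coron,pomet}; here it is periodic in $\tau$.

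Given $c>1$, set
\[
q=3\sqrt{2c+1},\qquad \varepsilon=\frac1{13q},\qquad N=\frac2{\varepsilon^2},\qquad m=\frac\zeta\varepsilon-3+2\cos N\tau .
\]
Let $h(m)$ be the smooth step equal to $0$ for $m\le0$, to $1$ for $m\ge1$, and to $(1+e^{1/m-1/(1-m)})^{-1}$ in between. With $\Theta_j=\Theta(jq/\cos\alpha)$ for $j=\pm1,\pm2$, the edges of the corridor are
\begin{equation}\label{edges}
\theta_-=h(m)\Theta_1+(1-h(m))\Theta_{-2},\qquad
\theta_+=h(m)\Theta_2+(1-h(m))\Theta_{-1}.
\end{equation}
They are smooth functions of $(x,y,s)$, and $\theta_-<\theta_+$ by Lemma~\ref{lem2}. Their derivatives $\theta_\pm'=(\cos\theta\,\partial_x+\sin\theta\,\partial_y-\partial_s)\theta_\pm$ do not involve $\omega$.

\begin{theorem}\label{thm2}
Let $c>1$, and apply to \eqref{model} the feedback
\begin{equation}\label{law2}
\omega=-4vG\tanh\frac{2\theta-\theta_+-\theta_-}{\theta_+-\theta_-},\qquad
G=\sqrt{\Lambda^2B^2+(\theta_+')^2+(\theta_-')^2},
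\end{equation}
which is $C^\infty$ on $\mathcal D$. There is a constant $M$, depending only on $c$, with the following property. For every $(x_0,y_0,\theta_0)\in\mathbb R^3$ and every $T>\rho_0/v$, the solution exists in $\mathcal D$ on $[0,T)$, so that $\rho(t)<v(T-t)$, and
\begin{align}
B(t)&\le MB_0\min\{1,v\Lambda_0(T-t)\}^{c},\label{estB}\\
|\omega(t)|&\le Mv\Lambda_0B_0\min\{1,v\Lambda_0(T-t)\}^{c-1},\label{estw}\\
\|\omega\|_1&\le MB_0 .\label{estTV}
\end{align}
In particular, the vehicle parks at time $T$. If $|\theta_0|\le\pi$, then
\begin{equation}\label{ratio}
\|\omega\|_p\le336\,M\,\|\tilde\omega\|_p,\qquad 1\le p\le\infty,
\end{equation}
for every input $\tilde\omega$ that parks at time $T$ from the same pose.
\end{theorem}

\begin{proof}
From now on, $C$ denotes positive constants depending only on $c$. The maximal interval of existence lies in $[0,T)$, so the solution cannot remain in a compact subset of $\mathcal D$. Since $s\le s_0$, this means that $|\theta|$ and $1/\ell$ cannot both be bounded on that interval.

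\emph{Step 1: Bounds on the corridor.} The definition of $m$ gives
\begin{equation}\label{layer}
m\ge0\ \Rightarrow\ \zeta\ge\varepsilon,\qquad\qquad m\le1\ \Rightarrow\ \zeta\le6\varepsilon .
\end{equation}
Thus $\Theta_1,\Theta_2$ enter \eqref{edges} and its derivatives only for $\zeta\in[0,1]$, and $\Theta_{-1},\Theta_{-2}$ only for $\zeta\in[-1,6\varepsilon]$. On these intervals $1+jq\zeta\ge1/13$. Write
\[
\Theta_j=2\Arg\bigl[(\cos\alpha+jq\zeta)\cos\alpha+i(jq+\zeta\cos\alpha)\sin\alpha\bigr].
\]
For $\alpha\in[0,\pi/2]$ the imaginary part vanishes only at $\alpha=0$, where the real part is $1+jq\zeta>0$. So $\Theta_j$ is smooth on the corresponding \emph{closed} rectangle in $(\alpha,\zeta)$. It equals $0$ at $\alpha=0$ and $\pi\operatorname{sgn}j$ at $\alpha=\pi/2$, whatever the value of $\zeta$. By compactness and the mean value theorem,
\begin{equation}\label{symbol}
|\Theta_j|\le CE,\qquad |\partial_\alpha\Theta_j|\le C,\qquad |\partial_\zeta\Theta_j|\le CE\cos\alpha
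\end{equation}
on that rectangle. Combining this with \eqref{rates}, which also gives $|m'|\le C\Lambda$, we obtain on all of $\mathcal D$
\begin{equation}\label{corr}
|\theta_\pm|\le CE,\qquad |\theta_\pm'|\le C\Lambda E,\qquad |\omega|\le Cv\Lambda B .
\end{equation}
As $4\tanh1>3$, we have $\theta'\le-3G$ when $\theta\ge\theta_+$, and $\theta'\ge3G$ when $\theta\le\theta_-$. Since $G>0$ and $G\ge|\theta_\pm'|$, the corridor $\theta_-\le\theta\le\theta_+$ is forward invariant.

\emph{Step 2: Reaching the corridor.} Suppose that $\theta_0>\theta_+$. Write $\theta=E\sinh\eta$, so that $B=E\cosh\eta$, and let $J(t)=\int_0^tv\Lambda\,dt$. As long as $\theta>\theta_+$, \eqref{corr} gives $\eta\ge-C$, and \eqref{rates} gives
\[
\eta'=\frac{\theta'}B-(\ln E)'\tanh\eta\le-2\Lambda,\qquad E\le E_0e^{J},\qquad \ell\ge\ell_0e^{-J}.
\]
Hence $2J\le\eta_0+C$ and $\cosh\eta\le Ce^\eta\le Ce^{-2J}\cosh\eta_0$. It follows that $B\le CB_0e^{-J}$, and then from \eqref{EBL} that
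\begin{equation}\label{reach}
B\le CB_0,\qquad \Lambda\le C\Lambda_0 .
\end{equation}
Both $|\theta|$ and $1/\ell$ are bounded in this phase, so the solution enters the corridor at some time $t_e$ within its interval of existence. The heading is monotone until then, whence $\int_0^{t_e}|\omega|\,dt\le CB_0$. If $\theta_0<\theta_-$, the same argument applies to $-\eta$. If the solution starts in the corridor, put $t_e=0$. A subscript $e$ denotes a value at $t_e$.

\emph{Step 3: Decay in the corridor.} For $t\ge t_e$ we have $\Theta_{-2}\le\theta\le\Theta_2$. Thus $\theta=\Theta(w)$ with $|w|\cos\alpha\le2q$, and by Lemma~\ref{lem2} we may use $\tau$ as the independent variable. By \eqref{edges}, $w\cos\alpha\ge q$ when $m\ge1$, and $w\cos\alpha\le-q$ when $m\le0$. So \eqref{Etau} gives
\begin{equation}\label{Eineq}
-4q^2\le\frac{d\ln E^2}{d\tau}\le1-q^2\,\mathbf 1_{\{m\notin(0,1)\}} .
\end{equation}

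Call a maximal $\tau$-interval on which $\sin N\tau\ge1/2$ a \emph{window}; its length is $2\pi/(3N)$. When $0\le m\le1$, \eqref{layer} and \eqref{ztau} imply $d\zeta/d\tau\le1/(2\varepsilon)$, for any $w$. Within a window we then have
\[
\frac{dm}{d\tau}\le\frac1{2\varepsilon^2}-N=-\frac{3N}4\qquad\text{whenever }0\le m\le1 .
\]
Therefore $m$ visits $[0,1]$ at most once per window, for a $\tau$-duration of at most $4/(3N)$. In each complete window, the indicator in \eqref{Eineq} equals $1$ for a duration of at least $\frac{2\pi-4}{3N}\ge\frac19\cdot\frac{2\pi}N$. An interval of length $\Delta=\tau-\tau_e$ contains at least $N\Delta/(2\pi)-2$ complete windows. Integration of \eqref{Eineq} yields
\[
\ln\frac{E^2}{E_e^2}\le\Delta-\frac{q^2}9\Bigl(\Delta-\frac{4\pi}N\Bigr)=-2c\Delta+\frac{4\pi(2c+1)}N .
\]
Since $N=3042(2c+1)$, we conclude that
\begin{equation}\label{decay}
E\le2E_e\,r^c,\qquad r:=e^{-(\tau-\tau_e)}\le1 .
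\end{equation}

\emph{Step 4: The solution exists until $T$.} The heading is bounded in the corridor. If $\tau$ were bounded, then $E$ and $s$ would be bounded away from zero, by \eqref{Eineq} and \eqref{ident}. The same would hold for $\ell^2=\frac12sE^2e^{-\tau}$, which is impossible. Hence $\tau\to\infty$, and $\alpha\to0$ by \eqref{decay}.

The function $b$ is nonincreasing. If its limit were positive, \eqref{ident} would force $\zeta^2\to1$. But for $|\zeta|>6\varepsilon$, \eqref{layer} and Step~3 show that $\zeta w>0$, and then $d\zeta^2/d\tau<0$ by \eqref{ztau}. As $\zeta^2<1$, this is a contradiction. Thus $b\to0$ and $s=b/(2\cos^2\alpha)\to0$, so the maximal interval is $[0,T)$.

\emph{Step 5: Pointwise estimates.} In the corridor $E\le B\le CE$. From \eqref{ident}, \eqref{reach}, and \eqref{decay} we get
\[
B\le CB_0r^c,\qquad \Lambda\le Ce^\tau\le C\Lambda_0/r,\qquad r\le2se^{\tau_e}\le C\Lambda_0s .
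\]
With \eqref{corr} and $r\le1$, these prove \eqref{estB} and \eqref{estw} for $t\ge t_e$. For $t\le t_e$ both follow from \eqref{corr} and \eqref{reach}, because then $1\le\Lambda s\le C\Lambda_0s$.

\emph{Step 6: Total turning.} Let $\bar\theta=(\theta_++\theta_-)/2$. By \eqref{law2}, $\operatorname{sgn}\theta'=-\operatorname{sgn}(\theta-\bar\theta)$, so $|\theta-\bar\theta|'\le-|\theta'|+|\bar\theta'|$ almost everywhere. Hence
\begin{equation}\label{TV}
\int_{t_e}^T|\omega|\,dt\le CE_e+\int_{\tau_e}^\infty\Bigl|\frac{d\bar\theta}{d\tau}\Bigr|\,d\tau .
\end{equation}
From \eqref{symbol}, \eqref{Etau}, and $|d\zeta/d\tau|\le1+w^2$, each $\Theta_j$ in use satisfies
\[
\Bigl|\frac{d\Theta_j}{d\tau}\Bigr|\le C(1+w^2)E\cos\alpha\le C\Bigl(2E-4\frac{d\alpha}{d\tau}\Bigr).
\]
The weight $h(m)$ varies only where $\zeta\ge\varepsilon$. Using $d\zeta^2/d\tau\le1$, we find
\[
\Bigl|\frac{dh(m)}{d\tau}\Bigr|\le C\Bigl(1+\Bigl|\frac{d\zeta^2}{d\tau}\Bigr|\Bigr)\le C\Bigl(3-\frac{d\zeta^2}{d\tau}\Bigr).
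\]
Together with $|\Theta_j|\le CE$ and \eqref{decay}, these give
\[
\Bigl|\frac{d\bar\theta}{d\tau}\Bigr|\le C\Bigl(2E-4\frac{d\alpha}{d\tau}\Bigr)+CE_e\,r^c\Bigl(3-\frac{d\zeta^2}{d\tau}\Bigr).
\]
The integral of $2E-4\,d\alpha/d\tau$ is at most $4E_e/c+4\alpha_e\le CE_e$. Integration by parts bounds the integral of $r^c(3-d\zeta^2/d\tau)$ by $3/c+\zeta_e^2\le4$. Thus \eqref{TV} is at most $CE_e\le CB_0$, and Step~2 completes the proof of \eqref{estTV}.

Finally, \eqref{estw} and \eqref{estTV} give $\|\omega\|_p\le\|\omega\|_1^{1/p}\|\omega\|_\infty^{1-1/p}\le MB_0(v\Lambda_0)^{1-1/p}$. Comparison with Lemma~\ref{lem3} proves \eqref{ratio}.
\end{proof}

Every physical heading has a representative in $[-\pi,\pi]$, so \eqref{ratio} covers all poses. The cases $p=\infty,2,1$ concern the peak turn rate, the steering energy, and the total turning. The proof also identifies the optimal cost, up to constant factors, as $B_0(v\Lambda_0)^{1-1/p}$.

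We have not optimized $M$, and the frequency $N$ makes our bound on it large. The content of \eqref{ratio} is its uniformity; the law \eqref{law1} is the simpler one to implement. As in \cite{kkt} and in prescribed-time control \cite{song}, the gains of both laws diverge at arrival although the input tends to zero, and we claim no robustness to measurement noise.

\section{Consequences and Constraints}

\subsection{Parking with global angle estimates}

A suitable choice of $T$ turns Theorem~\ref{thm2} into a direct global counterpart of \cite[Theorem~1]{kkt}.

\begin{corollary}\label{cor1}
Let $\rho_0>0$, $|\theta_0|\le\pi$, and $A_0:=\sqrt{\delta_0^2+\gamma_0^2}>0$. With $T=\frac{\rho_0}v\sqrt{1+A_0^2}$, the law \eqref{law2} parks at time $T$, and
\[
\sqrt{\delta^2+\gamma^2}\le CA_0(1-t/T)^c,\qquad |\omega|\le C\frac v{\rho_0}A_0(1-t/T)^{c-1},
\]
where $C$ depends only on $c$ and the first bound applies whenever $\rho>0$.
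\end{corollary}

\begin{proof}
We have $\ell_0=\rho_0A_0$, $\theta_0^2\le2A_0^2$, and $E_0^2\le2(1-\rho_0/s_0)+2(1-\cos\delta_0)\le2A_0^2$. Hence $B_0\le2A_0$ and $\Lambda_0s_0\le4(1+A_0^2)<84$. Apply \eqref{angles}, \eqref{estB}, and \eqref{estw}.
\end{proof}

For $|\gamma_0|<\pi/2$, the bound $t_1$ of \cite{kkt} is at least $\frac{\rho_0}v\sqrt{1+\delta_0^2+\tan^2\gamma_0}$, so this $T$ does not exceed it. The range estimate $\rho\le\rho_0(1-t/t_1)$ of \cite{kkt} cannot hold globally, since the range initially grows when $|\gamma_0|>\pi/2$. It is replaced by $\rho<v(T-t)$.

\subsection{Parking under a turn-rate limit}

A limit on the turn rate can be met through the arrival time, with the speed left unchanged.

\begin{corollary}
Let $\Omega>0$ and $|\theta_0|\le\pi$. There is a constant $C$, depending only on $c$ (and on $k$ for \eqref{law1}), such that both laws keep $|\omega|\le\Omega$ whenever $T\ge\max\{2\rho_0/v,\,C/\Omega\}$. The law \eqref{law2} also does so for every $T>\rho_0/v$ at which some input bounded by $\Omega/(336M)$ parks.
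\end{corollary}

\begin{proof}
For \eqref{law1}, use \eqref{est1} with $\rho_0/(vT)\le1/2$. For \eqref{law2}, use \eqref{estw} with $B_0^2\le\pi^2+4$ and $\ell_0^2\ge\frac34s_0^2$. The last claim is \eqref{ratio} with $p=\infty$.
\end{proof}

\subsection{Passing over the target early}

The law in \cite{kkt} keeps $\rho>0$ until arrival, whereas ours are regular at $\rho=0$ for $t<T$. An early pass is exceptional, and allowing it is necessary for \eqref{ratio}.

\begin{proposition}
(i) For each $T$ and either law, $\rho>0$ on $[0,T)$ for almost every initial pose with $\rho_0<vT$.

(ii) Let $T>2\rho_0/v>0$. Suppose that a feedback, smooth where $\rho>0$, keeps $\rho>0$ on $[0,T)$ from all the poses $(-\rho_0,0,\theta_0)$ with $|\theta_0|\le\pi/6$. Then $\|\omega\|_\infty\ge\pi v/(12\rho_0)$ from one of them.
\end{proposition}

\begin{proof}
(i) The exceptional poses are obtained by following the closed loop backward from $(0,0,\theta)$ at a time $t<T$. They form a smooth image of a set of pairs $(t,\theta)$, which is null in $\mathbb R^3$.

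(ii) Otherwise the heading changes by less than $\pi/6$ on $[0,2\rho_0/v]$, so $\dot x>v/2$ there. Each of the solutions then crosses the line $x=0$ once in this interval, transversally, at a point that depends continuously on $\theta_0$. For $\theta_0=\pm\pi/6$ the crossing has $\pm y>0$. Some solution therefore passes through the origin before $T$, a contradiction.
\end{proof}

By Theorem~\ref{thm1}, the optimal peak turn rate from these poses is $O(1/T)$ as $T\to\infty$. A feedback as in (ii) thus exceeds the optimum by an unbounded factor.

\section{Interpretation of the Designs with Slack in the Role of Time}

In the variables $(x,y,s)$, a constant-speed trajectory is a null curve of the Minkowski metric $ds^2-dx^2-dy^2$, and $\ell$ is its Minkowski distance from the arrival event. Parking means reaching the vertex of the cone $s>\rho$ without touching its side. The rays in this cone form the classical model of the hyperbolic plane, and $(X,Y)$ are its half-plane coordinates. Lemma~\ref{lem1} then says that a Dubins vehicle with a deadline is a unit-speed vehicle in the hyperbolic plane with an infinite horizon.

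The law \eqref{law1} steers this vehicle toward a slanted ray in the half-plane, which is a hypercircle (see, e.g., \cite{saldanha}). The slant matters. Along it, $s$ decays like $e^{-(1-\cos\psi_*)\sigma}$ and the angles like $e^{-\sigma\cos\psi_*}$, and the ratio of these two rates is the exponent $c$. On a vertical ray, the slack would run out while $s$ was still positive.

Both laws distinguish left from right, and this cannot be avoided. A smooth feedback that is odd in $(y,\theta)$ drives straight ahead from $(-\rho_0,0,0)$, so it misses every deadline $T>\rho_0/v$.

\section{Conclusion}

Using the slack as a clock yields smooth feedback laws, depending on the time to go and the unwrapped heading, that park the Dubins vehicle from every pose at any prescribed $T>\rho_0/v$. For $|\theta_0|\le\pi$, one of them is optimal up to a constant factor in all $L^p$ norms of the turn rate at once. The best factor attainable by continuous feedback, and the effect of measurement noise, remain open.

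\begin{thebibliography}{18}

\bibitem{aicardi}
M.~Aicardi, G.~Casalino, A.~Bicchi, and A.~Balestrino, ``Closed loop steering of unicycle like vehicles via Lyapunov techniques,'' \emph{IEEE Robot. Autom. Mag.}, vol.~2, no.~1, pp.~27--35, 1995.

\bibitem{brockett}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

\bibitem{chenwang}
X.~Chen and J.~Wang, ``Sliding-mode guidance for simultaneous control of impact time and angle,'' \emph{J. Guid. Control Dyn.}, vol.~42, no.~2, pp.~394--401, 2019.

\bibitem{elongation}
Z.~Chen, K.~Wang, and Y.~Lu, ``Elongation of curvature-bounded path,'' arXiv:2109.02125, 2021.

\bibitem{coron}
J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol.~5, pp.~295--312, 1992.

\bibitem{dubins}
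L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol.~79, no.~3, pp.~497--516, 1957.

\bibitem{harl}
N.~Harl and S.~N. Balakrishnan, ``Impact time and angle guidance with sliding mode control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~20, no.~6, pp.~1436--1449, 2012.

\bibitem{funnel}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{kkt}
M.~Krsti\'c, K.~H. Kim, and V.~Todorovski, ``Half-global deadbeat parking for Dubins vehicle,'' arXiv:2509.25571, 2025.

\bibitem{forwarding}
M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and A.~Astolfi, ``Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

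\bibitem{lee}
J.-I. Lee, I.-S. Jeon, and M.-J. Tahk, ``Guidance law to control impact time and angle,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~43, no.~1, pp.~301--310, 2007.

\bibitem{pomet}
J.-B. Pomet, ``Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift,'' \emph{Syst. Control Lett.}, vol.~18, no.~2, pp.~147--158, 1992.

\bibitem{saldanha}
N.~C. Saldanha and P.~Z\"uhlke, ``Spaces of curves with constrained curvature on hyperbolic surfaces,'' arXiv:1611.09109, 2016.

\bibitem{song}
Y.~Song, Y.~Wang, J.~Holloway, and M.~Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{wangkrstic}
B.~Wang and M.~Krsti\'c, ``Nonholonomic directional pursuit and evasion: Global feedbacks,'' arXiv:2606.21742, 2026.

\bibitem{shaping}
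K.~Wang and A.~Infante Adri\'an, ``Nonlinear guidance for arrival time and arrival angle control using trajectory shaping,'' arXiv:2606.21643, 2026.

\bibitem{wu}
F.~Wu, Z.~Chen, X.~Shao, and K.~Wang, ``Nonlinear optimal guidance with constraints on impact time and impact angle,'' arXiv:2406.04707, 2024.

\bibitem{xiao}
Z.~Xiao, S.~Luo, Y.~Lu, H.~Garc\'ia de Marina, Z.~Xu, C.~Gong, Y.~Wang, and W.~Yao, ``Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots,'' arXiv:2607.17542, 2026.

\end{thebibliography}

\section*{Appendix}

The first two proofs use the half-angle form of $n$,
\begin{equation}\label{nhalf}
n=a\cos^2\tfrac\theta2+2y\sin\tfrac\theta2\cos\tfrac\theta2+b\sin^2\tfrac\theta2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem1}]
The real-linear map that sends $e^{i\theta/2}$ to $z$ is triangular, with positive eigenvalues $1$ and $Y$. Hence $e^{-i\theta/2}z\notin(-\infty,0]$ and $\psi$ is real-analytic. We have $z=|z|e^{i(\psi+\pi)/2}$, and \eqref{nhalf} with $\ell^2+y^2=ab$ gives $|z|^2=n/a$. Consequently
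\[
\partial_\theta\psi=2\im\frac{\partial_\theta z}{z}=\frac Y{|z|^2}=\frac\ell n>0 .
\]
Also $\psi=-\pi$ at $\theta=0$, and $\psi-\theta$ is $2\pi$-periodic in $\theta$. Together with the inverse formulas $a=\ell/Y$, $y=\ell X/Y$, and $b=\ell(X^2+Y^2)/Y$, this proves the diffeomorphism claim and the formula for $s=(a+b)/2$. It also shows that $|\psi|<\pi$ corresponds to $0<\theta<2\pi$. The identity for $\cot\frac\theta2$ follows from $\re z/\im z=-\tan\frac\psi2$.

By \eqref{basic}, $\sigma'=n/\ell^2=|z|^2/(Y\ell)$, and
\[
X'=\frac2a\sin\tfrac\theta2\,\re z=\frac{\im(z^2)}\ell,\qquad
Y'=\frac{2(\im z)^2-|z|^2}\ell=-\frac{\re(z^2)}\ell .
\]
Thus $(X+iY)'=-iz^2/\ell=i\sigma'Ye^{i\psi}$, which gives the first two equations of \eqref{hyp}. The third follows from
\[
\psi'=2\im\frac{z'}z=-\frac2\ell\sin\tfrac\theta2\,\re z+\frac\ell n\theta'=\sigma'\sin\psi+\frac\ell n\frac\omega v .\qedhere
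\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
Put $P=\sqrt{2/b}\,\cos\frac\theta2$ and $Q=\sqrt{2/a}\,\sin\frac\theta2$. Then $(\ln b)'=-P^2$, $(\ln a)'=-Q^2$, and $y'=\sqrt{ab}\,PQ$. By \eqref{nhalf}, $2n=ab(P^2-2\zeta PQ+Q^2)$, so
\begin{equation}\label{split}
\frac{2n}{\ell^2}=Q^2+\frac{(P-\zeta Q)^2}{1-\zeta^2}=P^2+\frac{(Q-\zeta P)^2}{1-\zeta^2}.
\end{equation}
Differentiating \eqref{vars} and $E=2\sin\alpha$ gives
\begin{equation}\label{derivs}
\begin{aligned}
\tau'&=\frac{(P-\zeta Q)^2}{1-\zeta^2}, &\qquad \zeta'&=-PQ+\tfrac12\zeta(P^2+Q^2),\\
\alpha'&=\tfrac14(P^2-Q^2)E\cos\alpha, & (\ln E^2)'&=(P^2-Q^2)\cos^2\alpha .
\end{aligned}
\end{equation}
Since $b\le2s$, we have $n\le ab(P^2+Q^2)\le2a+s\theta^2=sB^2$, that is, $n/\ell^2\le\Lambda$. By \eqref{split}, each of $P^2$, $Q^2$, and $\tau'$ is at most $2\Lambda$. This proves \eqref{rates}.

The bracket in \eqref{Theta} is real only at $w=-\zeta$, where it equals $(1-\zeta^2)\cos\alpha>0$, so $\Theta$ is smooth. Its derivative is $(1-\zeta^2)\sin2\alpha$ divided by the squared modulus of the bracket, and is positive. If $\theta=\Theta(w)$, then $(P,Q)=\lambda(1+\zeta w,\,w+\zeta)$ for some $\lambda>0$. Substitution into \eqref{derivs} gives
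\[
\tau'=\lambda^2(1-\zeta^2),\qquad P^2-Q^2=(1-w^2)\tau',\qquad \zeta'=-\bigl[w+\tfrac12\zeta(1+w^2)\bigr]\tau',
\]
and \eqref{Etau} and \eqref{ztau} follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Let $u(t)=e^{i\theta(t)}$ along the trajectory produced by $\tilde\omega$. Parking means that $u(T)=1$ and that the mean of $u$ over $[0,T]$ is $\bar u=-(x_0+iy_0)/s_0$. Hence
\[
\nu^2:=\frac1T\int_0^T|u-\bar u|^2\,dt=1-|\bar u|^2=\frac{\ell_0^2}{s_0^2}>0 .
\]
Let $U=\max_t|u(t)-\bar u|$, attained at $t_*$. Then $E_0^2=|1-\bar u|^2+\nu^2\le2U^2$ and $|\theta_0|\le\frac\pi2|u(0)-u(T)|\le\pi U$, so $B_0^2\le12U^2$.

Choose an interval $I\subset[0,T]$ that contains $t_*$ and has length
\[
|I|=\min\Bigl\{T,\frac{4T\nu^2}{U^2}\Bigr\}\le\frac{48T\nu^2}{B_0^2}=\frac{48}{v\Lambda_0}.
\]
The mean $\bar u_I$ of $u$ over $I$ satisfies $|\bar u_I-\bar u|\le U/2$. This is trivial if $|I|=T$, and otherwise the Cauchy--Schwarz inequality gives $|\bar u_I-\bar u|^2\le T\nu^2/|I|=U^2/4$. Since $|\dot u|=|\tilde\omega|$,
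\[
\int_I|\tilde\omega|\,dt\ge|u(t_*)-\bar u_I|\ge\frac U2\ge\frac{B_0}7 .
\]
H\"older's inequality now gives $\|\tilde\omega\|_p\ge\frac17B_0(v\Lambda_0/48)^{1-1/p}$, which implies \eqref{lower}.
\end{proof}

\end{document}
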